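# A SHORT PROOF OF CONSISTENT ESTIMATION OF JOINT DISTRIBUTIONS FOR SUFFICIENTLY MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

Consider a finite-valued stationary ergodic random field on $\mathbf Z^d$ with entropy $H$ which is quite weak Bernoulli with summable rate. Steif proved that the empirical distribution of the patterns of side $k(n)$ in a box of side $n$ approaches the true distribution a.s. in total variation, provided that $k(n)\to\infty$ and $k(n)^d\le(\log n^d)/(H+\varepsilon)$ for some $\varepsilon>0$. We give a short proof which uses no large deviation estimates. A variance computation shows that a sparse sample of patterns is consistent, and averaging the translates of this sample gives the theorem. The only results quoted are the ergodic theorem and the Shannon–McMillan theorem. The argument also allows the summability of the mixing coefficients $q_{\alpha,n}$ to be weakened to $\sum_n q_{\alpha,n}/n<\infty$ for a single $\alpha\in(0,1)$.

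*Key words and phrases.* Empirical distributions, entropy, mixing conditions, random fields.

## 1. Introduction

Suppose that a stationary ergodic random field on $\mathbf Z^d$, with values in a finite set, is observed in a box of side $n$. A natural estimate of its distribution on a box of side $k$ is obtained by moving a window of side $k$ through the observed region and recording how often each pattern appears. The ergodic theorem makes this estimate consistent when $k$ is fixed. We are concerned with the case in which $k=k(n)$ tends to infinity.

For $d=1$, Marton and Shields [8, 9] proved a.s. consistency in total variation for weak Bernoulli processes when $k(n)\le(\log n)/(H+\varepsilon)$, where $H$ is the entropy. For $d\ge2$, the literal analogue of weak Bernoulli forces finite dependence (Bradley [2]). Steif [11] therefore worked with the quite weak Bernoulli property (see Burton and Steif [4]), in which the gap between two regions grows with their size. He proved consistency for $k(n)^d\le(\log n^d)/(H+\varepsilon)$ when this property holds with a summable rate. His result covers the plus state of the Ising model at many parameter values. He also showed that consistency fails if $0<\varepsilon<H$ and $k(n)^d\ge(\log n^d)/(H-\varepsilon)$.

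The proof in [11], the only one we know of, adapts that of Marton and Shields. It introduces splitting indices, at which a conditional probability is not much larger than the unconditional one, and shows that most indices on most sublattices are of this kind. A product inequality then transfers a large deviation bound from independent samples. Finally, that bound is summed over the sublattices, over the possible sets of splitting indices and over $n$.

We now explain how these steps can be avoided. The expected error is easy to bound, but the bound contains a mixing coefficient at scale $k(n)$. Such coefficients are summable over $k$, while there is no reason for them to be summable over $n$. We therefore first study an auxiliary estimator which *does not depend on $n$*. It samples patterns of side $k$ on a sparse grid whose size is determined by $k$. Summing over $k$ shows that this estimator is a.s. consistent. Its grid is much smaller than the observed box, so the sliding window estimator is, up to a boundary term, the average of its translates. Convexity and the ergodic theorem finish the proof.

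Several ingredients are borrowed. The use of separated blocks, of entropy-typical patterns and of the ergodic theorem to absorb the mixing error goes back to [8, 9, 11], where the grids extend across the whole observed box. For independent samples, the estimate in Lemma 3.1 is folklore (see Canonne [5]). We handle dependence by the usual martingale centering; Berbee's coupling [1] would serve equally well. The last step of Lemma 3.3 is the argument of Maker [7] and Breiman [3] for ergodic averages of a sequence of functions. Our contribution is to combine these through a grid depending only on $k$.

## 2. Definitions and statements of results

Let $A$ be a finite set and let $\mu$ be a probability measure on $A^{\mathbf Z^d}$ which is invariant and ergodic under the shifts $(T^x\eta)(u)=\eta(x+u)$. Expectation is denoted by $E$, and logarithms are natural. Put
$$B_k=\{0,\dots,k-1\}^d,\qquad \Lambda_n=[-n,n]^d\cap\mathbf Z^d .$$
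(The boxes in [11] start at 1, which by stationarity makes no difference.)

The pattern of side $k$ at $x\in\mathbf Z^d$ is the random element $Y^k_x(\eta)=(T^x\eta)|_{B_k}$ of $A^{B_k}$. Its distribution, which does not depend on $x$, is denoted by $\mu_k$. The entropy of $\mu$ is
$$H=-\lim_{k\to\infty}\frac1{k^d}\sum_{a\in A^{B_k}}\mu_k(a)\log\mu_k(a).$$

For a finite nonempty set $S\subset\mathbf Z^d$, the empirical distribution of the patterns at the points of $S$ is
$$\hat\mu_{k,S}=\frac1{|S|}\sum_{x\in S}\delta_{Y^k_x}.$$
Note that $\hat\mu_{k,S}\circ T^x=\hat\mu_{k,x+S}$. For $k\le n$, the sliding window estimator is
$$\hat\mu^n_k=\hat\mu_{k,B_{n-k+1}}.$$

We write $\|p-p'\|=\sup_D|p(D)-p'(D)|$ for the total variation distance between two probability measures. It is convex in each argument, and it does not increase when both measures are pushed forward by the same map. On a finite set it equals $\sum_a(p(a)-p'(a))^+$.

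**Definition 2.1.** A sequence $\{k(n)\}$ of positive integers is *admissible* for $\mu$ if $k(n)\le n$ for large $n$ and
$$\lim_{n\to\infty}\|\hat\mu^n_{k(n)}-\mu_{k(n)}\|=0\quad\text{a.s.}$$

Let $\mu|_U$ denote the marginal of $\mu$ on $U\subseteq\mathbf Z^d$. For $0<\alpha<1$, the mixing coefficients are
$$q_{\alpha,n}=\Big\|\mu|_{(\mathbf Z^d\setminus\Lambda_n)\cup\Lambda_{\lfloor(1-\alpha)n\rfloor}}-\mu|_{\mathbf Z^d\setminus\Lambda_n}\times\mu|_{\Lambda_{\lfloor(1-\alpha)n\rfloor}}\Big\| .$$

**Definition 2.2.** The measure $\mu$ is *quite weak Bernoulli with summable rate* (QWBS) if $\sum_n q_{\alpha,n}<\infty$ for every $\alpha\in(0,1)$.

The main result is Theorem 2.8 of [11]. The assumption made there that $k(n)$ is nondecreasing will not be needed.

**Theorem 2.3 (Steif).** *Let $\mu$ be ergodic and QWBS, and let $\varepsilon>0$. If $k(n)\to\infty$ and*
$$k(n)^d\le\frac{\log n^d}{H+\varepsilon}\quad\text{for all large }n,\tag{2.1}$$
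*then $\{k(n)\}$ is admissible for $\mu$.*

Our proof uses the mixing assumption only for $\alpha=1/2$. A small addition to it gives the following extension, under which a rate such as $q_{\alpha,n}=O((\log n)^{-2})$ is enough.

**Theorem 2.4.** *Theorem 2.3 remains true if QWBS is replaced by the assumption that $\sum_n q_{\alpha,n}/n<\infty$ for some $\alpha\in(0,1)$.*

We quote two classical facts, valid for every stationary ergodic $\mu$.

*The ergodic theorem* (see [6], Chapter 6). If $F$ is bounded and measurable, then $N^{-d}\sum_{x\in B_N}F\circ T^x\to EF$ a.s. as $N\to\infty$.

*The Shannon–McMillan theorem* (see [10]). As $k\to\infty$, $-k^{-d}\log\mu_k(Y^k_0)\to H$ in probability.

## 3. Proof of main result

We begin with an estimate for a finite sample.

**Lemma 3.1.** *Let $Y_1,\dots,Y_M$ be random variables with a common distribution $p$ on a finite set, and let $\hat p=M^{-1}\sum_i\delta_{Y_i}$. Suppose that, for each $i$, the joint distribution of $Y_i$ and $V_i=(Y_1,\dots,Y_{i-1})$ is within total variation distance $q$ of the product of their distributions. Then for every set $W$ of values there is a random variable $Z\ge0$ such that*
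$$\|p-\hat p\|\le p(W^c)+Z\qquad\text{and}\qquad EZ\le q+\sqrt{|W|/M}.$$

*Proof.* Let $p_i$ be the conditional distribution of $Y_i$ given $V_i$ (so that $p_1=p$), and let $\bar p=M^{-1}\sum_ip_i$. Separating the values outside $W$ from those in $W$ gives
$$\|p-\hat p\|=\sum_a\big(p(a)-\hat p(a)\big)^+\le p(W^c)+\|p-\bar p\|+\sum_{a\in W}|\bar p(a)-\hat p(a)|.$$
Let $Z$ be the sum of the last two terms. By assumption,
$$E\|p_i-p\|=\sum_{v,a}\big(P(V_i=v,\,Y_i=a)-P(V_i=v)\,p(a)\big)^+\le q,$$
and so $E\|p-\bar p\|\le q$ by convexity.

For fixed $a$, the variable $I_{\{Y_i=a\}}-p_i(a)$ has conditional mean zero given $V_i$. These $M$ variables are therefore orthogonal, and each has second moment $E[p_i(a)(1-p_i(a))]\le p(a)$. Hence $E(\hat p(a)-\bar p(a))^2\le p(a)/M$. Two applications of the Cauchy–Schwarz inequality give
$$E\sum_{a\in W}|\bar p(a)-\hat p(a)|\le\sum_{a\in W}\sqrt{p(a)/M}\le\sqrt{|W|/M}.\qquad\square$$

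Next we apply this to a sparse grid with somewhat more points than there are typical patterns.

**Lemma 3.2.** *Let $\mu$ be ergodic and QWBS, let $\varepsilon>0$, and put*
$$m_k=\big\lceil e^{(H+\varepsilon/2)k^d/d}\big\rceil,\qquad S_k=\{3kj: j\in B_{m_k}\}.$$
*Then $\|\hat\mu_{k,S_k}-\mu_k\|\to0$ a.s. as $k\to\infty$.*

*Proof.* The box $B_k$ lies in $\Lambda_k$, while $3kj+B_k$ lies outside $\Lambda_{2k}$ for every $j\in\mathbf Z^d\setminus\{0\}$. By stationarity, the patterns $Y^k_x$, $x\in S_k$, listed in any order, therefore satisfy the hypothesis of Lemma 3.1 with $p=\mu_k$ and $q=q_{1/2,\,2k}$. Take
$$W_k=\big\{a\in A^{B_k}:\mu_k(a)\ge e^{-(H+\varepsilon/4)k^d}\big\}.$$
Then $|W_k|\le e^{(H+\varepsilon/4)k^d}\le e^{-\varepsilon k^d/4}|S_k|$, so Lemma 3.1 gives $Z_k\ge0$ with
$$\|\hat\mu_{k,S_k}-\mu_k\|\le\mu_k(W_k^c)+Z_k,\qquad EZ_k\le q_{1/2,\,2k}+e^{-\varepsilon k^d/8}.$$
The Shannon–McMillan theorem shows that $\mu_k(W_k^c)\to0$. Since $\sum_kEZ_k<\infty$, we also have $Z_k\to0$ a.s. $\square$

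The last lemma passes from any consistent sampling scheme to the sliding window. It requires no mixing.

**Lemma 3.3.** *Let $\mu$ be ergodic. For each $k$, let $r_k\ge k$ be an integer and let $S_k$ be a nonempty subset of $B_{r_k}$. Suppose that*
$$f_k:=\|\hat\mu_{k,S_k}-\mu_k\|\to0\quad\text{a.s.}$$
*If $k(n)\to\infty$ and $r_{k(n)}/n\to0$, then $\{k(n)\}$ is admissible for $\mu$.*

*Proof.* Write $k=k(n)$ and $N=n-k+1$, so that $N/n\to1$. Averaging $\delta_{Y^k_{x+v}}$ over $x\in B_N$ and $v\in S_k$, in the two possible orders, gives
$$\frac1{N^d}\sum_{x\in B_N}\hat\mu_{k,\,x+S_k}=\frac1{|S_k|}\sum_{v\in S_k}\hat\mu_{k,\,v+B_N}.\tag{3.1}$$
For $v\in S_k$, at most $dr_kN^{d-1}$ of the $N^d$ points of $v+B_N$ lie outside $B_N$. Thus each measure $\hat\mu_{k,\,v+B_N}$, and hence the right side of (3.1), is within distance $dr_k/N$ of $\hat\mu_{k,B_N}=\hat\mu^n_k$. On the left side, $\|\hat\mu_{k,\,x+S_k}-\mu_k\|=f_k\circ T^x$. By convexity,
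$$\|\hat\mu^n_k-\mu_k\|\le\frac{dr_k}{N}+\frac1{N^d}\sum_{x\in B_N}f_k\circ T^x.\tag{3.2}$$

Fix $K$ and let $F_K=\sup_{l\ge K}f_l$, which takes values in $[0,1]$. Once $k(n)\ge K$, we may replace $f_k$ by $F_K$ in (3.2). The ergodic theorem then yields
$$\limsup_{n\to\infty}\|\hat\mu^n_{k(n)}-\mu_{k(n)}\|\le EF_K\quad\text{a.s.}$$
As $K\to\infty$, we have $F_K\to0$ a.s., and so $EF_K\to0$ by bounded convergence. $\square$

*Proof of Theorem 2.3.* The grid $S_k$ of Lemma 3.2 lies in $B_{r_k}$, where $r_k=3km_k\le6k\,e^{(H+\varepsilon/2)k^d/d}$. With $k=k(n)$, condition (2.1) says that $n\ge e^{(H+\varepsilon)k^d/d}$ for large $n$. Therefore
$$r_k/n\le6k\,e^{-\varepsilon k^d/(2d)}\to0,$$
and Lemma 3.3 applies. $\square$

This completes the proof of the main result. For the extension, we observe that the grids are needed only along a geometrically growing sequence of sizes.

*Proof of Theorem 2.4.* Choose $\theta>1$ with $(H+\varepsilon/2)\theta^{3d}<H+\varepsilon$. Throughout, $i$ ranges over the sufficiently large integers. Let $n_i$ minimize $q_{\alpha,n}$ among the integers $n\in[\theta^i,\theta^{i+1})$. The sum of the reciprocals of these integers tends to $\log\theta>0$, so the hypothesis gives $\sum_iq_{\alpha,n_i}<\infty$. Put
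$$k_i=\lfloor(1-\alpha)n_i\rfloor,\qquad R_i=\{2n_ij:j\in B_{m_{k_i}}\},$$
with $m_k$ as in Lemma 3.2.

We have $B_{k_i}\subseteq\Lambda_{k_i}$, and $2n_ij+B_{k_i}$ lies outside $\Lambda_{n_i}$ for $j\ne0$. Lemma 3.1, with the set $W_{k_i}$ defined above, thus gives $Z_i\ge0$ with
$$\|\hat\mu_{k_i,R_i}-\mu_{k_i}\|\le\mu_{k_i}(W_{k_i}^c)+Z_i,\qquad EZ_i\le q_{\alpha,n_i}+e^{-\varepsilon k_i^d/8}.$$
The last bound is summable in $i$, so $\|\hat\mu_{k_i,R_i}-\mu_{k_i}\|\to0$ a.s.

Given $k$, let $i$ be the least index with $k_i\ge k$, and set $S_k=R_i$ and $r_k=2n_im_{k_i}$. Restricting patterns from $B_{k_i}$ to $B_k$ does not increase total variation distance, so $\|\hat\mu_{k,S_k}-\mu_k\|\to0$ a.s. For large $k$ we have $k_{i-1}<k$ and $n_i<\theta^2n_{i-1}$, which give $k_i\le\theta^3k$. Consequently,
$$r_k=O\big(k\,e^{(H+\varepsilon/2)\theta^{3d}k^d/d}\big).$$
By (2.1) and the choice of $\theta$, $r_{k(n)}/n\to0$, and Lemma 3.3 applies again. $\square$

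## REFERENCES

[1] Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

[2] Bradley, R. (1989). A caution on mixing conditions for random fields. *Statist. Probab. Lett.* **8** 489–491.

[3] Breiman, L. (1957). The individual ergodic theorem of information theory. *Ann. Math. Statist.* **28** 809–811.

[4] Burton, R. and Steif, J. E. (1995). Quite weak Bernoulli with exponential rate and percolation for random fields. *Stochastic Process. Appl.* **58** 35–55.

[5] Canonne, C. L. (2020). A short note on learning discrete distributions. arXiv:2002.11457.

[6] Krengel, U. (1985). *Ergodic Theorems*. de Gruyter, Berlin.

[7] Maker, P. T. (1940). The ergodic theorem for a sequence of functions. *Duke Math. J.* **6** 27–30.

[8] Marton, K. and Shields, P. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977.

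[9] Marton, K. and Shields, P. (1996). Correction to "Entropy and the consistent estimation of joint distributions." *Ann. Probab.* **24** 541–545.

[10] Ornstein, D. S. and Weiss, B. (1983). The Shannon–McMillan–Breiman theorem for a class of amenable groups. *Israel J. Math.* **44** 53–60.

[11] Steif, J. E. (1997). Consistent estimation of joint distributions for sufficiently mixing random fields. *Ann. Statist.* **25** 293–304.
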